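\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,booktabs,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bN}{\mathbf N}
\newcommand{\bM}{\mathbf M}
\newcommand{\be}{\mathbf e}
\newcommand{\CLS}{\mathtt{CLS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[When Symbol Names Still Matter]{When Symbol Names Still Matter:\\ The Vocabulary Cost of Fresh-Symbol Classification}
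\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Existing guarantees for template tasks say that a transformer kernel classifies unseen symbols correctly once its training vocabulary is diverse enough. We ask how that vocabulary must grow as the templates become longer and more numerous. For the frozen one-layer ReLU transformer kernel, at any fixed positive temperature and positional strength, the worst case over tasks with $r$ templates of length $k$ is $k^{\Theta(\log r)}$ distinct names, uniformly for $16\le r\le k$. The lower bound holds with unlimited data and for every ridge parameter. The upper bound covers every task and needs no nondegeneracy assumption. We also find the exact order for a $d$-bit parity followed by one irrelevant repeated name. For even $d\ge4$, a single name is enough to fit the rule, but $\Theta(k^{2d-3})$ names are necessary and sufficient to carry it over to a new name.
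\end{abstract}

\maketitle

\section{Introduction}

A language model that solves a word problem may stop solving it when the people in the problem are renamed \cite{Mirzadeh}. Template tasks \cite{Boix} give this failure a mathematical form. Each example is produced by substituting names into the wildcards of a latent template, the label depends only on the template, and the test examples use names that never occur in training. A learner shown $AA\mapsto+1$ and $AB\mapsto-1$, for example, is expected to label $CC$ and $CD$.

Guan and Bradic \cite{GB} study this problem for logistic regression with the kernel of a frozen transformer. They compare the trained classifier with an ideal classifier on templates, and bound the difference through the graph of name collisions in the sample. As in the regression theorem of Boix-Adser\`a et al.\ \cite{Boix}, the task is held fixed and the collision rate is made small relative to it. The dependence on the task is carried by the inverse of a template matrix $\bN$.

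In this paper we let the task vary. \emph{Given as many examples as it wants, how many different names must the learner see before it can handle a new one?} One might expect a polynomial answer. With $k$ names, every template of length $k$ can be displayed. With many more than $k^2$ names, two random strings rarely collide. We show that the answer is quasi-polynomial.

\subsection{Our contributions}

The main result determines the worst-case vocabulary up to a constant factor in the exponent.

\medskip\noindent\textbf{Informal theorem.}
\emph{For the frozen ReLU transformer kernel and $16\le r\le k$, a vocabulary of $k^{C\log r}$ names suffices for every task with $r$ templates of length $k$. On some such task, training with fewer than $k^{c\log r}$ names leaves a fresh string misclassified, even with infinite data and the best ridge parameter.}
\medskip

The upper bound rests on the estimate $\lambda_{\min}(\bN)\ge(kr)^{-C\log r}$, valid for every template family. For ReLU, this verifies the positive-definiteness assumption of \cite{GB} and gives a quantitative case of the nonsingularity conjectured in \cite{Boix}.

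The lower bound needs only one wildcard, and that wildcard has no bearing on the label. Our second main theorem isolates the mechanism on a $d$-bit parity. Storing the parity separately for each of $m$ names costs squared norm of order $mk^3$. Storing it once for all names costs order $k^{2d}$. Fresh-symbol classification becomes possible when the two costs meet.

\subsection{Related work}

\textbf{Fresh-symbol generalization.}
The closest results are those of \cite{Boix,GB}, whose model and kernel we use. Theorem~3.4 of \cite{Boix} bounds the error by a multiple of $\rho^{-1/2}$ plus a sampling term, where $\rho$ is the token diversity. It applies to a cosine activation with generic parameters, and its constants depend on the task in an unspecified way. The paper \cite{GB} assumes $\bN\succ0$ and gives a sufficient condition for ReLU. Neither work bounds the required diversity in terms of $k$ and $r$, and neither gives a lower bound on it. Tong and Pehlevan \cite{TP} count training symbols for the same--different task and obtain, for lazy perceptrons, an upper bound quadratic in the embedding dimension. Lazi\'c et al.\ \cite{Lazic} study unseen tokens in fully trained transformers.

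\textbf{Parities and flat kernels.}
The usual kernel lower bounds for parity use a large family of possible targets \cite{DM}. Our target is fixed, and the kernel fits it on each seen name at cost $O(k^3)$. We use the fact that one position moves a soft-attention output by $O(1/k)$ \cite{Hahn}. This places long templates in the flat limit of kernel interpolation \cite{DF}, where smooth and finitely smooth kernels have eigenvalues of different orders \cite{BU}. In our problem both kinds of kernel appear at once, weighted by the collision probability.

\textbf{Interpolation and margins.}
Our interpolation lemma starts from two known devices: the halving argument behind partial identification \cite{WY} and Sherstov's robust polynomials \cite{Sherstov}. We add a rank argument that makes the interpolation exact at the same order of degree. The comparison of small-ridge and hard-margin classifiers is standard \cite{RZH}, as is the use of disjoint examples from an overlapping sample \cite{WGR}.

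\section{Problem setup and idealized analysis}\label{sec:setup}

Tokens are either \emph{literals}, of which there are finitely many, or \emph{names}, of which there are infinitely many. A template is a word of length $k$ in literals and wildcards that contains a wildcard and ends in the literal $\CLS$. Its instances are obtained by substituting distinct names for distinct wildcards. A \emph{task} consists of templates $z_a$ with pairwise disjoint instance sets $\cX_a$, labels $y_a\in\{\pm1\}$, and masses $p_a>0$ summing to one. Two strings \emph{collide} if they share a name. A string is \emph{fresh} if it collides with no training string.

We write the limiting kernel of \cite{Boix,GB} through its features. For tokens $t$ and positions $i$, take independent variables with
\[
\log w_t\sim\mathcal N\bigl(0,\beta^2(1+\gamma^2)\bigr),\qquad
\log q_i\sim\mathcal N\bigl(0,\beta^2\gamma^2(1+\gamma^2)\bigr),
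\]
and orthonormal vectors $v_t,\be_i$. The attention weights and attention feature of a string $x$ are
\[
Z=\sum_{i=1}^kq_iw_{x_i},\qquad s_i=\frac{q_iw_{x_i}}Z,\qquad
h(x)=\sum_{i=1}^ks_i\,(v_{x_i}+\gamma\be_i).
\]
We view $h(x)$ in the Hilbert space $\cA$ of square-integrable random vectors, so that $\ip{h(x)}{h(x')}$ is the attention kernel of \cite{GB}. The transformer kernel is
\[
K(x,x')=\E[G_+G'_+],
\]
where $(G,G')$ is centered Gaussian with covariance equal to the Gram matrix of $h(x),h(x')$. Its RKHS is $\cH$ and its feature map is $\phi$.

\begin{assumption}[Standing assumptions]
The inverse temperature $\beta>0$ and positional strength $\gamma>0$ are fixed. Constants $c,C>0$ depend only on $\beta,\gamma$ unless stated otherwise, and may change from line to line.
\end{assumption}

Given finitely many labeled instances $(X_i,Y_i)$ with positive weights $\omega_i$ summing to one, the estimator is
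\[
\widehat f_\lambda=\arg\min_{f\in\cH}\Bigl\{\sum_i\omega_i\log\bigl(1+e^{-Y_if(X_i)}\bigr)+\frac\lambda2\|f\|^2\Bigr\},\qquad\lambda>0.
\]
We let $\widehat f_0$ be the function of least norm with $Y_if(X_i)\ge1$ for all $i$.

\begin{definition}[Vocabulary cost]
Draw a template with law $p$ and substitute uniformly from a fixed set of $m$ names. Let $f_{m,\lambda}$ be the estimator trained on this entire distribution. The \emph{vocabulary cost} of the task is the least $m$ for which some $\lambda\ge0$ gives $y_af_{m,\lambda}(x)>0$ for all $a$ and all fresh $x\in\cX_a$. Let $V(k,r)$ be the supremum of this cost over tasks of length $k$ with at most $r$ templates.
\end{definition}

The ideal problem has no collisions. For noncolliding $x\in\cX_a$ and $x'\in\cX_b$, the value $N_{ab}=K(x,x')$ depends only on $a,b$. These values form the template matrix $\bN$.

\begin{theorem}[Conditioning of the template matrix]\label{thm:cond}
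For all $k,r\ge2$ and every task of length $k$ with at most $r$ templates,
\[
\lambda_{\min}(\bN)\ge(kr)^{-C\log r}.
\]
\end{theorem}

The proof has two parts. The first reads equalities out of the attention layer without using any name. Let $\cA_0\subset\cA$ consist of the random vectors that depend only on the $q_i$ and the literal weights, and that have no component along any name vector. The projection $\xi_a$ of $h(x)$ onto $\cA_0$ is the same for all $x\in\cX_a$. A \emph{query} is a statement ``$x_i=x_j$'' with $i\ne j$, or ``$x_i=t$'' with $i<k$ and $t$ a literal.

\begin{lemma}[Equality queries]\label{lem:query}
For every query $e$ there is $u_e\in\cA_0$ with $\|u_e\|\le Ck^2$ such that $\ip{u_e}{\xi_a}=0$ if $e$ holds on $\cX_a$, and $\ip{u_e}{\xi_a}\in[c,1]$ otherwise.
\end{lemma}

The ReLU layer forms polynomials in these readings, at a cost polynomial in $k$ for each degree. The nonzero readings vary with the template, so interpolation on the Boolean cube does not apply directly. The second part shows that logarithmic degree is nevertheless enough. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

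\begin{lemma}[Interpolation across a gap]\label{lem:interp}
Let $0<\eta<1$ and $r\ge2$. Take at most $r$ points with coordinates in $\{0\}\cup[\eta,1]$ and distinct sets of zero coordinates. Every $[-1,1]$-valued function on these points is the restriction of a polynomial $P$ with $\deg P\le C_\eta\log r$ and $\|P\|_1\le r^{C_\eta\log r}$.
\end{lemma}

\section{Collision-Graph Control of the Vocabulary}

The collision graph of \cite{GB} joins colliding training strings and colors each string by its template. To transfer the ideal margin we need only one independent set in each color. Put
\[
R^2=\max\{1,\ y^\top\bN^{-1}y\},\qquad n=1/\min_i\omega_i,\qquad \nu=\lceil32(1+\gamma^2)R^2\rceil .
\]

\begin{proposition}[Margin transfer]\label{prop:transfer}
Let $0\le\lambda\le(27nR^2)^{-4}$. Set $\Gamma=\frac12\log(1/\lambda)$ if $\lambda>0$, and $\Gamma=1$ if $\lambda=0$.
\begin{enumerate}
\item Every training margin is at least $\Gamma$, and $\|\widehat f_\lambda\|\le4R\Gamma$.
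\item If every color contains an independent set of size $\nu$, every fresh instance has margin at least $\Gamma/2$.
\item Suppose the sample is i.i.d.\ of size $n\ge4\nu/p_{\min}$, and that given the template each name occurs with probability at most $1/\rho$, where $\rho\ge2k\nu$. Then the hypothesis of \textup{(2)} holds with probability at least $1-re^{-np_{\min}/16}$.
\end{enumerate}
\end{proposition}

By Theorem~\ref{thm:cond}, $\nu\le(kr)^{C\log r}$. Quasi-polynomial diversity therefore suffices, with a quasi-polynomial number of examples per template. The first main theorem shows that this much diversity can be necessary.

\begin{mainthm}[Worst-case vocabulary]\label{main:worst}
For all $k,r\ge2$, $V(k,r)\le(kr)^{C\log r}$. There is $k_0=k_0(\beta,\gamma)$ such that, whenever $k\ge k_0$ and $16\le r\le k$,
\[
k^{c\log r}\le V(k,r)\le k^{C\log r}.
\]
The lower bound holds already for tasks with a single wildcard.
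\end{mainthm}

In particular, $k$ templates of length $k$ can require $\exp(\Theta(\log^2k))$ names, and never require more.

\section{The Cost of an Irrelevant Name}\label{sec:parity}

Suppose that every template has one wildcard, and write $x_{a,t}$ for the instance of $z_a$ with name $t$. Besides $\bN$ there is then only one other matrix to consider, the same-name matrix $M_{ab}=K(x_{a,t},x_{b,t})$. Write $\|\mu\|_\bN=(\mu^\top\bN\mu)^{1/2}$.

\begin{lemma}[Seen and fresh scores]\label{lem:reduce}
There is a nonzero vector $\mu$, with $y_a\mu_a\ge0$, such that the scores of $f_{m,\lambda}$ on seen and fresh names are, respectively,
\begin{equation}\label{eq:scores}
F=\Bigl(1-\frac1m\Bigr)\bN\mu+\frac1m\bM\mu,\qquad g=\bN\mu,
\end{equation}
and $\|f_{m,\lambda}\|^2=\mu^\top F$. With $\Gamma_a=y_aF_a$,
\begin{equation}\label{eq:kkt}
|\mu_a|=\frac{p_a}{\lambda(1+e^{\Gamma_a})}\quad\text{if }\lambda>0,\qquad
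\mu_a(\Gamma_a-1)=0\quad\text{if }\lambda=0.
\end{equation}
If $y_ag_a\ge0$ for all $a$, then
\begin{equation}\label{eq:cancel}
\|\mu\|_\bN\le\|\mu\|_\infty\|y\|_\bN,\qquad\|g\|_1\le\|\mu\|_\infty\|y\|_\bN^2 .
\end{equation}
\end{lemma}

Both lower bounds come from this lemma. When $\|y\|_\bN$ is tiny, correct fresh signs force almost perfect cancellation among the coefficients $\mu_a$. When $m$ is small, the coefficients are determined by $\bM$, and \eqref{eq:kkt} rules that cancellation out.

The \emph{parity task} has literals $0,1,\CLS$ and, for $a\in\{0,1\}^d$,
\[
z_a=(a_1,\dots,a_d,\underbrace{\alpha,\dots,\alpha}_{k-d-1},\CLS),\qquad
y_a=(-1)^{|a|},\qquad p_a=\frac1{(d+1)\binom d{|a|}}.
\]
Thus the number $|a|$ of ones is uniform, and so are their positions.

\begin{mainthm}[Sharp threshold for parity]\label{main:parity}
Fix an even $d\ge4$. There are $c,C,k_0$, depending on $\beta,\gamma,d$, such that the following hold for $k\ge k_0$.
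\begin{enumerate}
\item If $m\le ck^{2d-3}$, then for every $\lambda\ge0$ the classifier $f_{m,\lambda}$ has strictly the wrong sign on the fresh instances of templates of total mass at least $1/(d+1)$.
\item If $m\ge Ck^{2d-3}$, then for all sufficiently small $\lambda\ge0$ it classifies every fresh instance correctly.
\item For every $m\ge1$, $\ c\min\{mk^3,k^{2d}\}\le\|f_{m,0}\|^2\le C\min\{mk^3,k^{2d}\}$.
\end{enumerate}
\end{mainthm}

The two exponents have different origins. The attention features of the templates are at distance of order $1/k$ from one another. Averaging over the embedding of an unknown name smooths the ReLU, so $\bN$ is an analytic kernel on these points, and a $d$th difference costs $k^{2d}$. On a known name the kink is still available. It contributes the cube of the distance to $\bM$, so any labeling costs $O(k^3)$. Removing the kink reduces the vocabulary to about its square root when $d$ is large.

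\begin{proposition}[Smooth activation]\label{prop:gelu}
If ReLU is replaced by GELU, part \textup{(2)} of Main Theorem~\ref{main:parity} holds for $m\ge Ck^{d+1/2}$.
\end{proposition}

\begin{remark}[A regular collision graph]
In these examples the collision graph is a disjoint union of $m$ identical cliques, each with one vertex of every color. It has no hubs and no test collisions. Nevertheless, at $m=\lfloor ck^{2d-3}\rfloor$ the ReLU kernel fails on this graph and the GELU kernel succeeds. This is consistent with \cite{GB}, whose guarantee applies only when its certificate is smaller than the ideal margin.
\end{remark}

\section{Discussion}

For a frozen transformer, the number of names is a resource that additional examples cannot replace. It depends on the length of the context even when the rule involves a fixed number of positions.

The results have some restrictions. The parameters $\beta,\gamma$ do not grow with $k$, the features are not trained, and wildcards never take literal values. For $\lambda>0$ the lower bounds use particular template masses, and some such restriction is unavoidable. As $\lambda\to\infty$, \eqref{eq:kkt} gives $2\lambda g\to\bN(p\odot y)$, which has the correct signs if $p$ is tuned to the ideal hard-margin multipliers. The statements for $\lambda=0$ do not depend on the masses.

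We leave open the best constant in the exponent and the range $r\gg k$. It would also be useful to know how much of the cost survives when the temperature is scaled with the context length.

\appendix

\section{Notation and standing objects}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
$h(x),\ \xi_a$ & Attention feature and its projection onto $\cA_0$.\\
$D_a$ & Squared norm $\|h(x)\|^2\le1+\gamma^2$ for $x\in\cX_a$.\\
$\bN,\ \bM$ & Kernel matrices for disjoint names and for the same name.\\
$\mu,\ F,\ g$ & Signed coefficients, seen scores, and fresh scores.\\
$u_0$ & The vector $\gamma^{-1}\sum_i\be_i\in\cA_0$; here $\ip{u_0}{\xi_a}=1$ and $\|u_0\|=\sqrt k/\gamma$.\\
\bottomrule
\end{tabular}
\end{center}

Since $Z/k$ is an average of identically distributed lognormal variables, Jensen's inequality gives $\E(Z/k)^p\le C_p$ for $|p|\ge1$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:weights}
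\|ks_i\|_{L^2}\le C,\qquad \E s_i\ge\frac{(\E\sqrt{q_iw_{x_i}})^2}{\E Z}\ge\frac ck .
\end{equation}

Let $\theta$ be the angle between $h(x)$ and $h(x')$. The arc-cosine formula \cite{CS} is
\begin{equation}\label{eq:arccos}
K(x,x')=\|h(x)\|\|h(x')\|\,\kappa(\cos\theta),\qquad
\kappa(\cos\theta)=\frac{\cos\theta}2+\frac{\sin\theta-\theta\cos\theta}{2\pi}.
\end{equation}
We have $\kappa(0)=1/(2\pi)$, $\kappa'(0)=1/4$ and $\kappa''(z)=1/(2\pi\sqrt{1-z^2})$. Hence the Taylor coefficients $\kappa_j$ are nonnegative, and $\kappa_j\ge c(j+1)^{-3}$ if $j$ is even or $j=1$.

If $x\in\cX_a$ and $x'\in\cX_b$ do not collide, their name components are orthogonal, and their features are independent given the $q_i$ and the literal weights. Thus $\ip{h(x)}{h(x')}=\ip{\xi_a}{\xi_b}$, and
\[
\|\mu\|_\bN^2=\sum_{j\ge0}\kappa_j\Bigl\|\sum_a\mu_aD_a^{(1-j)/2}\xi_a^{\otimes j}\Bigr\|^2 .
\]
Keeping one term gives our basic test inequality. For $j$ even or $j=1$, and $u^{(1)},\dots,u^{(j)}\in\cA_0$,
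\begin{equation}\label{eq:test}
\Bigl|\sum_a\mu_aD_a^{(1-j)/2}\prod_{l=1}^j\ip{u^{(l)}}{\xi_a}\Bigr|
\le C(j+1)^{3/2}\,\|\mu\|_\bN\prod_{l=1}^j\|u^{(l)}\|.
\end{equation}

Finally, take an infinite sequence of pairwise noncolliding instances of $z_a$. Their Gram matrix is constant on the diagonal and constant off it, so the running averages of their features converge to some $\psi_a\in\cH$. Any fixed string collides with at most $k$ of them. Therefore $\psi_a(x)=N_{ab}$ for all $x\in\cX_b$, and $\ip{\psi_a}{\psi_b}=N_{ab}$. Expanding the square shows that any $\nu$ pairwise noncolliding instances $x^1,\dots,x^\nu$ of $z_a$ satisfy
\begin{equation}\label{eq:avg}
\Bigl\|\frac1\nu\sum_l\phi(x^l)-\psi_a\Bigr\|^2=\frac{D_a/2-N_{aa}}\nu\le\frac{1+\gamma^2}{2\nu}.
\end{equation}

\section{Proof machinery for Main Theorem 1}

\subsection{Proofs of the conditioning and transfer estimates}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
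For the query $x_i=x_j$ put $\Theta=1$. For the query $x_i=t$ put $j=k$ and $\Theta=w_t/w_{\CLS}$. In both cases $\Lambda=w_{x_i}-\Theta w_{x_j}$ is zero if the query holds, and is a difference of two independent token weights otherwise. With $\partial=\partial_{q_i}-\Theta\partial_{q_j}$,
\[
\frac{s_i}{q_i}-\Theta\frac{s_j}{q_j}=\frac\Lambda Z,\qquad
\partial\frac\Lambda Z=-\frac{\Lambda^2}{Z^2}.
\]
Fix a smooth probability density $\vartheta$ with compact support in $(1,2)^2$. Let $\varrho$ be the density of $(q_i,q_j)$, and set
\[
u_e=\frac{k^2}\gamma\,\frac{\partial\vartheta}{\varrho}(q_i,q_j)\Bigl(\frac{\be_i}{q_i}-\Theta\frac{\be_j}{q_j}\Bigr).
\]
This lies in $\cA_0$ and has norm at most $Ck^2$. Integration by parts gives
\[
\ip{u_e}{\xi_a}=\ip{u_e}{h(x)}=\widetilde\E\,\frac{\Lambda^2}{(Z/k)^2},
\]
where $\widetilde\E$ draws $(q_i,q_j)$ from $\vartheta$. The moment bounds for $Z/k$ also hold under $\widetilde\E$. If the query fails, Cauchy--Schwarz gives
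\[
c\le\frac{(\E|\Lambda|)^2}{\widetilde\E(Z/k)^2}\le\ip{u_e}{\xi_a}\le\bigl(\E\Lambda^4\ \widetilde\E(k/Z)^4\bigr)^{1/2}\le C.
\]
Divide $u_e$ by the last constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Constants in this proof depend only on $\eta$. Denote the coordinates by $Q_e$. A \emph{test} is a condition $Q_e=0$ or $Q_e\ne0$. Call a polynomial \emph{cheap} if it has degree $O(\log r)$ and coefficient norm $r^{O(1)}$. The coefficient norm is submultiplicative.

\emph{Step 1: approximate conjunctions.} We use Sherstov's truncation \cite{Sherstov}. Choose $n_0$ with $(1-\eta)^{n_0}\le1/16$. For a test on coordinate $e$, put $x=\pm(2(1-Q_e)^{n_0}-1)$, with the sign chosen so that $x>0$ exactly when the test passes. On our points $7/8\le|x|\le1$, so $0\le1-x^2\le1/4$. The indicator of the test is
\[
\frac{1+\operatorname{sign}x}2=\frac{1+x}2+\sum_{j\ge1}\frac x2\binom{2j}j4^{-j}(1-x^2)^j .
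\]
Each factor multiplying a power of $1-x^2$ has modulus at most one. Multiply these series for $l\le\log_2r$ tests, and keep the terms of total index at most $J=\lceil6\log_2r\rceil$. The error is at most $\sum_{j>J}2^{j+l}4^{-j}=2^{l-J}\le r^{-5}$. At most $2^{l+J}$ terms are kept, each of degree $O(l+J)$ and norm $e^{O(l+J)}$. The approximant is therefore cheap.

\emph{Step 2: a large space of cheap functions.} Let $\cB$ be any nonempty subset of the points, of size $n$. Some point of $\cB$ is isolated within $\cB$ by at most $\log_2n$ tests: repeatedly choose a nonconstant test and keep the smaller side. Remove that point and repeat. The resulting $n$ conjunctions have a triangular $0/1$ evaluation matrix $T$ on $\cB$ with unit diagonal.

The singular values of $T$ are at most $r$ and have product one. Hence fewer than $n/4$ of them are below $r^{-3}$. Replacing the conjunctions by their approximants changes $T$ by at most $r^{-4}$ in operator norm. The new matrix thus has more than $3n/4$ singular values that are at least $r^{-4}$. Let $E\subset\R^{\cB}$ be the span of the corresponding left singular vectors. Every function in $E$ bounded by one is a combination of approximants with total coefficient size at most $r^5$, so it is the restriction of a cheap polynomial.

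\emph{Step 3: exact indicators of half the points.} Choose a minor of maximal modulus in a basis matrix of $E$. By Cramer's rule, there are a set $I\subset\cB$ of size $\dim E$ and functions $f_a\in E$, $a\in I$, bounded by one and with $f_a(b)=\mathbf 1\{a=b\}$ for $b\in I$. The subspace $E'\subset E$ of functions vanishing outside $I$ has dimension at least $2\dim E-n>n/2$. The same construction in $E'$ gives a set $I'\subset I$ with $|I'|>n/2$ and functions $f'_a\in E'$, $a\in I'$, bounded by one and with $f'_a(a)=1$. For $a\in I'$, the cheap product $f_af'_a$ is exactly the indicator of $a$ on $\cB$.

\emph{Step 4: peeling.} Let $\cB_1$ be the whole set, and obtain $\cB_{l+1}$ by removing the set $I'_l$ supplied by Step~3 for $\cB_l$. This ends after at most $1+\log_2r$ rounds. Start with $P=0$ and process the rounds in reverse order. In round $l$, correct the values on $I'_l$ with the indicators from Step~3, which vanish on $\cB_{l+1}$. Since $|P|\le\|P\|_1$ on our points, each round multiplies $1+\|P\|_1$ by at most $r^{O(1)}$. The degree remains $O(\log r)$.
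\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Templates that answer all queries alike have the same instances. So, by Lemma~\ref{lem:query}, the points $Q(a)=(\ip{u_e}{\xi_a})_e$ satisfy the hypotheses of Lemma~\ref{lem:interp}. Let $P$ interpolate the indicator of a template $a$, and take an even $j\ge2$ with $\deg P\le j\le C\log r$. Pad each monomial of $P$ to degree $j$ with factors $\ip{u_0}{\xi}=1$. Applying \eqref{eq:test} to each monomial gives
\[
|\mu_a|D_a^{(1-j)/2}\le C(j+1)^{3/2}(Ck^2)^j\|P\|_1\|\mu\|_\bN .
\]
Since $D_a\le1+\gamma^2$, we obtain $\|\mu\|_2\le(kr)^{C\log r}\|\mu\|_\bN$ for every $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
The function $f_*=\sum_a(\bN^{-1}y)_a\psi_a$ equals $y_b$ on $\cX_b$ and has norm at most $R$. This proves (1) for $\lambda=0$. For $\lambda>0$, the objective at $2\Gamma f_*$ is at most $\lambda+2\lambda\Gamma^2R^2\le6\lambda\Gamma^2R^2$. Hence $\|\widehat f_\lambda\|\le4R\Gamma$. Using $4\Gamma^2\le9\lambda^{-1/4}$, each training loss is at most $6n\lambda\Gamma^2R^2\le\sqrt\lambda/2$. Therefore $e^{-Y_i\widehat f_\lambda(X_i)}\le\sqrt\lambda=e^{-\Gamma}$.

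For (2), note that $\widehat f_\lambda$ lies in the span of the training features. Thus $\widehat f_\lambda(x)=\ip{\widehat f_\lambda}{\psi_a}$ for fresh $x\in\cX_a$. By (1) and \eqref{eq:avg}, the margin at $x$ is at least $\Gamma-4R\Gamma\sqrt{(1+\gamma^2)/(2\nu)}\ge\Gamma/2$.

For (3), build an independent set of color $a$ greedily. Until it has $\nu$ elements it uses at most $k\nu$ names, so each draw is accepted with conditional probability at least $p_a/2$. By Chernoff's bound the construction fails with probability at most $e^{-np_a/16}$. Sum over $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The estimator is unique, hence invariant under permutations of the $m$ training names. Averaging its optimality conditions over these permutations gives $f_{m,\lambda}=\sum_a\mu_a\,m^{-1}\sum_t\phi(x_{a,t})$, with $y_a\mu_a\ge0$ and \eqref{eq:kkt}. Evaluation gives \eqref{eq:scores} and the norm identity. If every $y_ag_a\ge0$, then
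\[
\|g\|_1=y^\top\bN\mu\le\|y\|_\bN\|\mu\|_\bN,\qquad
\|\mu\|_\bN^2=\mu^\top g\le\|\mu\|_\infty\|g\|_1 .
\]
These two inequalities imply \eqref{eq:cancel}.
\end{proof}

\subsection{Auxiliary results for one wildcard}

Fix a name $t$. Write $v=v_t$, $w=w_t$ and $h_a=h(x_{a,t})$, and let $\theta_{ab}$ be the angle between $h_a$ and $h_b$.

A \emph{cube} is a family of templates indexed by $a\in\{0,1\}^d$ with $d$ disjoint blocks of $\ell$ positions each. According to $a_i$, block $i$ is filled with one of two symbols, each a literal or $\alpha$. Apart from $\CLS$ and at most one other fixed literal, the remaining positions hold $\alpha$; we call them the background. Put $\Delta=\ell/k$, and write $\partial_I=\prod_{i\in I}\partial_{\tau_i}$.

\begin{lemma}[Flatness]\label{lem:flat}
If $d\Delta+k^{-1/2}\le c$, the features of a cube extend smoothly to $h(\tau)$, $\tau\in[0,1]^d$, with
\[
\|h(\tau)-v\|\le C(d\Delta+k^{-1/2}),\qquad
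\|\partial_Ih(\tau)\|\le(e^{Cd}\Delta)^{|I|}\quad(I\ne\varnothing).
\]
Moreover, the vector $\chi_a=(-1)^{|a|}$ satisfies $\|\chi\|_\bN\le(e^{Cd}\Delta)^d$.
\end{lemma}

\begin{proof}
Write $h=U/Z$. Both $U$ and $Z$ are affine in $a$, and we extend them affinely to $\tau$. Let $\bar q_0$ and $\bar q_i$ be the sums of the $q_l$ over the background and over block $i$. Let $w',w''$ be the weights of the two symbols of block $i$, and put
\[
\varepsilon_i=\frac{\bar q_i(w'+w'')}{\bar q_0w}.
\]
By independence and Jensen's inequality, $\|\varepsilon_i\|_{L^p}\le e^{Cp}\Delta$ for $p\ge1$. Pointwise we have $|U|\le CZ$, $|\partial_iU|\le C\varepsilon_iZ$ and $|\partial_iZ|\le\varepsilon_iZ$. Hence $|\partial_Ih|\le C|I|!\prod_{i\in I}\varepsilon_i$, and H\"older's inequality gives the derivative bound.

The attention outside the background has $L^2$ norm $O(d\Delta)$. The positional part of the background has length at most $\gamma(\sum_lq_l^2)^{1/2}/\bar q_0$, whose $L^2$ norm is $O(k^{-1/2})$. This bounds $\|h-v\|$.

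Let $D(\tau)=\|h(\tau)\|^2$, and let $\xi(\tau)$ be the projection of $h(\tau)$ onto $\cA_0$. The matrix $\bN$ extends to
\[
N(\tau,\tau')=\Psi\bigl(D(\tau),D(\tau'),\ip{\xi(\tau)}{\xi(\tau')}\bigr),\qquad
\Psi(D,D',z)=\sqrt{DD'}\,\kappa\bigl(z/\sqrt{DD'}\bigr).
\]
Since $v\perp\cA_0$, the argument stays near $(1,1,0)$, where $\Psi$ is analytic. Its derivatives of order at most $2d$ are bounded there by $(Cd)^{2d}$. By the product rule, a derivative of any inner function in $j\ge1$ distinct variables is at most $(e^{Cd}\Delta)^j$. The chain rule for the derivative of $N$ in all $2d$ variables has at most $(6d)^{2d}$ terms, so that derivative is at most $(e^{Cd}\Delta)^{2d}$. Its integral over $[0,1]^{2d}$ is $\chi^\top\bN\chi$.
\end{proof}

\begin{lemma}[First-order geometry]\label{lem:first}
Consider the parity task with $d\ge1$ fixed and $k\to\infty$. There are constants $A,B,c_1>0$ such that
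\[
k^2\theta_{ab}^2\to A(|a|-|b|)^2+B|a-b|,
\]
where $|a-b|$ is Hamming distance, and the vectors $u_i=c_1k(w_0-w_1)\be_i\in\cA_0$, $1\le i\le d$, satisfy $\ip{u_i}{\xi_a}\to(-1)^{a_i}$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:flat} with $\ell=1$. Uniformly in $\tau$, we have $Z/k\to w\,\E q_1$ and $h\to v$ in probability. Also $k\partial_ih=k(\partial_iU-h\partial_iZ)/Z$ is bounded in $L^4$. It therefore converges in $\cA$ to
\[
\delta_i=\frac{q_i}{\E q_1}\cdot\frac{J+\gamma(w_1-w_0)\be_i}w,\qquad J=w_1(v_1-v)-w_0(v_0-v).
\]
Direct calculation gives $\ip{\delta_i}v=0$ and $\ip{\delta_i}{\delta_j}=A+B\mathbf 1\{i=j\}$, with $A=\E|J/w|^2>0$ and $B>0$. Since $h_a\to v$ and $k(h_a-h_b)\to\sum_i(a_i-b_i)\delta_i\perp v$, the angle formula follows.

By the same convergence,
\[
\ip{u_i}{\xi_a}=c_1\gamma\,\E[(w_0-w_1)ks_i]\to c_1\gamma\,\E[1/w]\operatorname{Var}(w)\,(-1)^{a_i}.
\]
Choose $c_1$ to make the constant equal to one.
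\end{proof}

The next lemma uses an anti-concentration argument familiar from eigenvalue bounds for ReLU networks; compare \cite{OS}.

\begin{lemma}[Isolation by the kink]\label{lem:kink}
In a family of $r$ templates, suppose that $\|h_a\|\ge1/2$ and $\sin\theta_{ab}\ge\eta$ for every $b\ne a$. Then $\mu^\top\bM\mu\ge c\mu_a^2(\eta/r)^3$ for all $\mu$.
\end{lemma}

\begin{proof}
We have $\mu^\top\bM\mu=\E(\sum_b\mu_b(G_b)_+)^2$, where
\[
G_b=\|h_b\|\,(G\cos\theta_{ab}+G'_b\sin\theta_{ab}),
\]
the variables $G,G'_b$ are standard normal, and $G$ is independent of the family $(G'_b)$. With probability at least $1/2$, all $|G'_b|$ with $b\ne a$ exceed $1/(2r)$. Given such values, every $(G_b)_+$ with $b\ne a$ is affine in $G$ on the interval $|G|\le\eta/(2r)$. On that interval, the squared $L^2$ distance from $G_+$ to the affine functions is at least $c(\eta/r)^3$.
\end{proof}

\subsection{Proof of Main Theorem 1}

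\begin{proof}
With $m\ge k\nu$ names, each template has $\nu$ pairwise noncolliding instances. The upper bounds follow from Theorem~\ref{thm:cond} and Proposition~\ref{prop:transfer}.

For the lower bound, let $\ell=\lceil k^{5/6}\rceil$, $\Delta=\ell/k$ and $d_0\le d\le c_0\log k$. Here $d_0\ge24$ is a large constant and $c_0$ is a small one. We construct a task with $r=2^{d+1}$ templates, indexed by $(\iota,a)\in\{0,1\}\times\{0,1\}^d$. Position one holds the literal $\iota$. Block $i$ holds a dedicated literal $t_{\iota,i}$ if $a_i=1$, and holds $\alpha$ otherwise. All other positions except $\CLS$ hold $\alpha$. The label is $(-1)^{\iota+|a|}$. Call $o_0=(0,\mathbf 0)$ and $o_1=(1,\mathbf 0)$ the \emph{roots}. Each root has mass $r^2p$ and each other template has mass $p$. From now on, $a$ and $b$ denote arbitrary templates of this task.

The task is a union of two cubes, each labeled by a parity. By Lemma~\ref{lem:flat}, for small $c_0$ and large $k$ we have $r\le k^{1/28}$ and $\|y\|_\bN\le k^{-d/12}$. Suppose that $f_{m,\lambda}$ is correct on all fresh instances, and put $W=\|\mu\|_\infty>0$. By \eqref{eq:cancel},
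\begin{equation}\label{eq:tiny}
\|\mu\|_\bN\le Wk^{-2},\qquad\|g\|_1\le Wk^{-d/6}.
\end{equation}

\emph{Step 1: a nonroot has a large coefficient.} The pairs $(D_a^{1/2},\ip{u_1}{\xi_a})$ are uniformly bounded, by \eqref{eq:weights}. The roots are the two templates of the one-bit parity task, so their pairs tend to $(1,1)$ and $(1,-1)$. Applying \eqref{eq:test} with $j=0$ and $j=1$ gives
\[
|\mu_{o_0}|+|\mu_{o_1}|\le C\sum_{a\text{ nonroot}}|\mu_a|+Ck\|\mu\|_\bN .
\]
By \eqref{eq:tiny}, some nonroot $b$ has $|\mu_b|\ge cW/r$.

\emph{Step 2: the norm is large.} For every $a\ne b$, some dedicated literal occurs in exactly one of the two templates. Its unit vector is orthogonal to one attention feature and, by \eqref{eq:weights}, has inner product at least $c\Delta$ with the other. Hence $\sin\theta_{ab}\ge c\Delta$. Lemma~\ref{lem:kink} gives
\begin{equation}\label{eq:large}
\|f_{m,\lambda}\|^2\ge\frac{\mu^\top\bM\mu}m\ge\frac{cW^2\Delta^3}{r^5m}.
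\end{equation}

\emph{Step 3: the root margins bound the norm.} We claim that $\Gamma_o\ge1$ and $|\mu_a|\Gamma_a\le2W\Gamma_o$ for each root $o$ and every $a$. For $\lambda=0$ this follows from \eqref{eq:kkt}. For $\lambda>0$, Step~1 gives $p/\lambda\ge cW/r$. Thus, if $d_0$ is large,
\[
1+e^{\Gamma_o}=\frac{r^2p}{\lambda|\mu_o|}\ge cr\ge4,\qquad
|\mu_a|\le\frac{r^2p}\lambda e^{-\Gamma_a}\le2We^{\Gamma_o-\Gamma_a}.
\]
Therefore $\Gamma_o\ge1$ and $|\mu_a|\Gamma_a\le W\Gamma_o+2W\sup_xxe^{-x}\le2W\Gamma_o$. Summing over $a$,
\[
\|f_{m,\lambda}\|^2\le2rW(\Gamma_{o_0}+\Gamma_{o_1})=2rW(F_{o_0}-F_{o_1}).
\]

\emph{Step 4: the root margins are small.} Lemma~\ref{lem:flat} with $d=\ell=1$ gives $\|h_{o_0}-h_{o_1}\|\le C/k$. Since ReLU is Lipschitz, the corresponding rows of $\bM$ differ by $O(1/k)$ in each entry. Hence $F_{o_0}-F_{o_1}\le\|g\|_1+CrW/(km)$. Combining this with Step~3, \eqref{eq:tiny} and \eqref{eq:large},
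\[
c\Delta^3r^{-6}\le mk^{-d/6}+Cr/k .
\]
Because $\Delta^3\ge k^{-1/2}$ and $r^7\le k^{1/4}$, the last term is negligible. For large $k$ we conclude that $m\ge k^{d/6-1}\ge k^{d/8}$.

Now let $16\le r\le k$ be arbitrary. If $r\ge2^{d_0+1}$, use the construction with $d=\min\{\lfloor\log_2r\rfloor-1,\lfloor c_0\log k\rfloor\}\ge c\log r$. Otherwise $r$ is bounded, and Main Theorem~\ref{main:parity} with $d=4$, proved independently below, gives $V(k,r)\ge k^4\ge k^{c\log r}$.
\end{proof}

\section{Proof machinery for Main Theorem 2}

In this section the task is the parity task, $d\ge4$ is even and fixed, and $k\to\infty$. Constants may depend on $d$. Error terms are uniform in $\mu$, $m$ and $\lambda$.

\subsection{The smooth part}

Call a Hilbert-valued function $H$ on $[0,1]^d$ \emph{flat} if $\sup_\tau\|\partial_IH\|=O(k^{-|I|})$ for all $I\subset[d]$. The feature $h(\tau)$ is flat by Lemma~\ref{lem:flat}. Products of flat functions, and fixed smooth functions of flat scalar functions, are flat.

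\begin{lemma}\label{lem:moments}
For every vector $\mu$ and every flat $H$,
\[
\|\mu\|_\infty\le Ck^d\|\mu\|_\bN,\qquad
\Bigl\|\sum_a\mu_aH(a)\Bigr\|\le Ck^{1/2}\|\mu\|_\bN .
\]
In particular, $\lambda_{\min}(\bN)\ge ck^{-2d}$ and $R\le Ck^d$.
\end{lemma}

\begin{proof}
Let $\chi_S(a)=\prod_{i\in S}(-1)^{a_i}$ and $\widehat H(S)=2^{-d}\sum_a\chi_S(a)H(a)$. Up to a constant, this coefficient is an average of mixed differences in the coordinates of $S$. So $\|\widehat H(S)\|=O(k^{-|S|})$ for flat $H$.

For $S\subset[d]$, let $j$ be $|S|$ rounded up to an even integer, and put
\[
T_S(\tau)=D(\tau)^{(1-j)/2}\prod_{i\in S}\ip{u_i}{h(\tau)} .
\]
Then $k^{-|S|}T_S$ is flat, and $T_S\to\chi_S$ on the vertices by Lemma~\ref{lem:first}. Apply \eqref{eq:test}, with an extra factor $u_0$ when $|S|$ is odd:
\begin{equation}\label{eq:TS}
\Bigl|\sum_a\mu_aT_S(a)\Bigr|\le Ck^{|S|+(j-|S|)/2}\|\mu\|_\bN .
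\end{equation}
The exponent is at most $d$, because $d$ is even. Since the $T_S$ converge to a basis, the first inequality follows.

Now put $\Xi_{SS'}=k^{|S'|-|S|}\widehat T_S(S')$. This matrix is bounded, by flatness. Its entries with $|S'|\le|S|$ converge to those of the identity. Thus $\det\Xi\to1$ and $\Xi^{-1}$ is bounded. By Parseval's identity and \eqref{eq:TS}, $\Xi$ maps the vector $(k^{-|S|}\widehat\mu(S))_S$ to a vector of size $O(k^{1/2}\|\mu\|_\bN)$. Hence $|\widehat\mu(S)|\le Ck^{|S|+1/2}\|\mu\|_\bN$. Insert this into $\sum_a\mu_aH(a)=2^d\sum_S\widehat\mu(S)\widehat H(S)$.
\end{proof}

\subsection{The cubic part}

Since $\sin\theta-\theta\cos\theta=\theta^3/3+O(\theta^5)$, formula \eqref{eq:arccos} and Lemma~\ref{lem:first} give
\[
M_{ab}=\tfrac12\ip{h_a}{h_b}+k^{-3}\bigl(\Phi_{ab}+o(1)\bigr),\qquad
\Phi_{ab}=\frac{\bigl(A(|a|-|b|)^2+B|a-b|\bigr)^{3/2}}{6\pi}.
\]
Applying Lemma~\ref{lem:moments} with $H=h$, we obtain
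\begin{equation}\label{eq:cubic}
k^3\bM\mu=\Phi\mu+o(\|\mu\|_\infty)+O(k^{7/2}\|\mu\|_\bN).
\end{equation}
The next lemma says that coefficients of equal size do not produce equal margins.

\begin{lemma}\label{lem:unequal}
If $|a|=d/2$, then $y_a(\Phi y)_a>y_{\mathbf 0}(\Phi y)_{\mathbf 0}$.
\end{lemma}

\begin{proof}
We use the classical representation
\[
x^{3/2}=\frac3{4\sqrt\pi}\int_0^\infty(e^{-sx}-1+sx)\,s^{-5/2}\,ds,
\]
as in the theory of conditionally positive definite kernels \cite{Micchelli}. The quantity $x_{ab}=A(|a|-|b|)^2+B|a-b|$ has degree at most two in $b$, so summation against $y_b$ removes the terms $-1+sx_{ab}$. For any $a$, the number $y_a(\Phi y)_a$ is therefore a fixed positive multiple of $\int_0^\infty E_a(s)s^{-5/2}ds$, where
\[
E_a(s)=\sum_b(-1)^{|a-b|}e^{-sx_{ab}}
=\E\bigl[\bar\zeta^{\,|a|}\zeta^{\,d-|a|}\bigr],\qquad
\zeta=1-e^{-sB+\mathrm i\omega},\quad\omega\sim\mathcal N(0,2sA).
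\]
This equals $\E|\zeta|^d$ when $|a|=d/2$, and $\E\operatorname{Re}\zeta^d$ when $a=\mathbf 0$. The first is strictly larger for every $s>0$, since $\zeta^d$ is not real for small $\omega\ne0$.
\end{proof}

\subsection{Proof of Main Theorem 2}

\begin{proof}
(1) Suppose that $y_ag_a\ge0$ for all $a$, and put $W=\|\mu\|_\infty$. Lemma~\ref{lem:flat} gives $\|y\|_\bN\le Ck^{-d}$. By \eqref{eq:cancel},
\[
\|\mu\|_\bN\le CWk^{-d},\qquad\|g\|_1\le CWk^{-2d}.
\]
The bound on $\widehat\mu$ in the proof of Lemma~\ref{lem:moments} now gives $\widehat\mu(S)=O(Wk^{-1/2})$ for $S\ne[d]$. Since $y_a\mu_a\ge0$, it follows that $\mu/W=y+o(1)$. Using \eqref{eq:scores}, \eqref{eq:cubic} and $d\ge4$,
\[
\frac{mk^3}WF=\Phi y+o(1)+O(mk^{3-2d}).
\]
Take $a$ with $|a|=d/2$. If $m\le ck^{2d-3}$ with $c$ small, and $k$ is large, Lemma~\ref{lem:unequal} yields $\Gamma_a>\Gamma_{\mathbf 0}$.

For $\lambda=0$ this is impossible, because both coefficients are nonzero and so both margins equal one. For $\lambda>0$, \eqref{eq:kkt} gives $|\mu_a|/|\mu_{\mathbf 0}|<p_a/p_{\mathbf 0}\le1/6$, which contradicts $\mu/W=y+o(1)$. Hence some template has a strictly negative fresh margin. Permuting the first $d$ positions preserves the kernel and the task, so $g_a$ depends only on $|a|$. A whole layer, of mass $1/(d+1)$, is therefore misclassified.

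(2) Let $m\ge2$, and take $\lambda,\Gamma$ as in Proposition~\ref{prop:transfer}. Then $\Gamma_a\ge\Gamma$ for all $a$, and $\|f_{m,\lambda}\|\le C\Gamma k^d$. Lemma~\ref{lem:reduce} gives $\Gamma\|\mu\|_1\le\|f_{m,\lambda}\|^2$ and $\|\mu\|_\bN^2\le2\|f_{m,\lambda}\|^2$. By \eqref{eq:cubic} and $\|\bN\mu\|_\infty\le C\|\mu\|_\bN$,
\[
m\|F-g\|_\infty=\|(\bM-\bN)\mu\|_\infty\le C\Gamma\bigl(k^{2d-3}+k^{d+1/2}\bigr)\le C\Gamma k^{2d-3}.
\]
If $m$ is a large enough multiple of $k^{2d-3}$, every fresh margin is at least $\Gamma/2$.

(3) Let $\bN_m=(1-1/m)\bN+\bM/m$. Lemmas~\ref{lem:first} and~\ref{lem:kink} give $\lambda_{\min}(\bM)\ge ck^{-3}$. Together with Lemma~\ref{lem:moments}, this gives
\[
\lambda_{\min}(\bN_m)\ge c\max\{k^{-2d},k^{-3}/m\}.
\]
The coefficient vector $\bN_m^{-1}y$ is feasible and has squared RKHS norm $y^\top\bN_m^{-1}y$, which proves the upper bound. Conversely,
\[
2^d\le y^\top\bN_m\mu\le\|f_{m,0}\|\,(y^\top\bN_my)^{1/2},
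\]
and $y^\top\bN_my\le C(k^{-2d}+k^{-3}/m)$ by Lemma~\ref{lem:flat} and \eqref{eq:cubic}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gelu}]
Let $\varphi$ be the standard normal density and $\sigma(x)=x\int_{-\infty}^x\varphi$. Put $\sigma_j(D)=\E\sigma^{(j)}(\sqrt D\,G)$ with $G$ standard normal. The Hermite expansion gives
\[
N_{ab}=\sum_{j\ge0}\frac{\sigma_j(D_a)\sigma_j(D_b)}{j!}\ip{\xi_a}{\xi_b}^j .
\]
We have $\sigma_0(1)=\int\varphi^2>0$. Since $\sigma''=\varphi-\varphi''$, integration by parts gives
\[
(-1)^i\sigma_{2i+2}(1)=\int(\varphi^{(i)})^2+\int(\varphi^{(i+1)})^2>0 .
\]
Thus, for even $j\le d$, inequality \eqref{eq:test} holds with the smooth factor $\sigma_j(D_a)/\sigma_j(1)$ in place of $D_a^{(1-j)/2}$. The proofs of Lemma~\ref{lem:moments}, Lemma~\ref{lem:reduce} and Proposition~\ref{prop:transfer}(1) then apply as before.

Let $\mathcal G$ be an isonormal Gaussian process on $\cA$. All derivatives of $\sigma$ of positive order are bounded. By the chain rule and Gaussian moment bounds, $H(\tau)=\sigma(\mathcal G(h(\tau)))$ is flat in $L^2$. Since $M_{ab}=\ip{H(a)}{H(b)}$, Lemma~\ref{lem:moments} gives $\|\bM\mu\|_\infty\le Ck^{1/2}\|\mu\|_\bN$. The argument for part (2) now yields $m\|F-g\|_\infty\le C\Gamma k^{d+1/2}$, which proves the claim.
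\end{proof}

\end{document}
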